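\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=54pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\bff{\mathbf{f}}
\def\bg{\mathbf{g}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\one{\mathbf{1}}
\def\Cp{C_{\mathrm{priv}}}
\def\Cs{C_{\mathrm{sec}}}

\begin{document}
\title{Perfect Semi-Honest Privacy is Achievable at a Positive Rate for Interactive Protocols over Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interactive coding schemes typically let each party learn more about its counterpart than the noiseless transcript reveals. Under adversarial noise this is known to be unavoidable. We study the question over binary symmetric channels with a known crossover probability $0<\eps<1/2$, for computationally unbounded parties who speak in a predetermined order.

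We prove that if the parties are semi-honest, then every binary alternating protocol can be simulated at a positive rate, with exponentially small error probability and with \textit{perfect} privacy. The same holds over any discrete memoryless channel of positive capacity. The scheme cancels the effect of decoding errors exactly, by applying the inverse of the confusion matrix of a tree code. We then use first-order Markovian protocols to give two converses for the binary symmetric channel. First, binary Markovian protocols, which are known to achieve the Shannon capacity, cannot achieve it with perfect privacy. Second, if a party may deviate from the scheme, the capacity for Markovian protocols over $q$ symbols lies between $c(\eps)/(q\log q)$ and $256/q$. For general protocols, security against such a party is therefore impossible at any positive rate.
\end{abstract}

\section{Introduction}
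In an interactive protocol with $n$ rounds, Alice holds transmission functions $\bff=(f_1,\ldots,f_n)$ and Bob holds $\bg=(g_1,\ldots,g_n)$. Over a clean link they would exchange the bits
\begin{align}\label{eq:protocol}
A_i=f_i(\bB^{i-1}),\qquad B_i=g_i(\bA^{i}),
\end{align}
and so produce the transcript $\tau(\bff,\bg)=(A_1,B_1,\ldots,A_n,B_n)$. Each party hears the answers to what it actually said, and learns nothing about how the other would have answered anything else. A buyer in a negotiation, for example, does not find out whether a lower offer would have been accepted. We ask whether this property can be kept, at a constant cost in communication, when the link in each direction is a binary symmetric channel (BSC) with crossover probability $\eps$.

Without this requirement a positive rate is achievable, as shown by Schulman \cite{schulman}. Kol and Raz \cite{kolraz} and Haeupler \cite{haeupler} obtained rates that tend to one as $\eps\to0$, and an explicit fraction of the Shannon capacity $1-h(\eps)$ is achieved for all $\eps$ in \cite{bkos}. Here $h$ is the binary entropy function. In all these schemes the parties sometimes continue the conversation from a corrupted history before they notice the error. They can retract what they said, but by then it has been heard. Protecting every bit by repetition makes such events unlikely, at the price of a blowup of order $\log n$.

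Our starting point is the work of Ben-Yishai, Shayevitz and Kim \cite{bsk}, later extended in \cite{finite}. They showed that the full Shannon capacity is achievable for binary \textit{first-order Markovian} protocols, in which each transmission depends only on the last bit received. Their vertical coding is notable in our context because, with high probability, it never answers a corrupted history. Still, their schemes begin by disclosing where some of the constant (``stuck'') functions are located, and the transcript does not contain this information. This suggests two questions: is the disclosure necessary, and is a short memory what makes it possible to avoid leakage at a positive rate?

The closest earlier results on leakage concern adversarial noise, and they are negative. Gelles, Sahai and Wadia \cite{gsw} showed that privacy is incompatible with resilience to a constant fraction of errors. Chung, Pass and Telang \cite{cpt} introduced knowledge-preserving interactive coding, and showed that in the information-theoretic setting, encoding each message separately is essentially optimal. For random noise, the BSC yields oblivious transfer \cite{ck}, even at a constant rate \cite{ikopsw}, so a circuit can be evaluated with statistical security at a cost essentially proportional to its size. This does not give a positive rate for \eqref{eq:protocol}, where the functions are arbitrary tables of size exponential in $n$.

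We show that under random noise the answer depends on whether the parties follow the scheme. If they do, then every protocol of the form \eqref{eq:protocol} can be simulated at a positive rate with no leakage at all, whatever its memory. As far as we know, a positive rate was not previously known even with vanishing leakage. Some loss in rate is necessary, since the Shannon capacity achieved in \cite{bsk} cannot be achieved with perfect privacy. If a party may cheat, then memory becomes the deciding factor. For Markovian protocols over $q$ symbols the capacity is of order $1/q$, up to a logarithmic factor and a constant depending on $\eps$, and for general protocols it is zero.

\section{Private and Secure Simulation}
Throughout, $0<\eps<1/2$ is fixed and known, logarithms are binary, and bits are added over $\mathbb{GF}(2)$. Besides the general binary protocols \eqref{eq:protocol}, we consider \textit{$q$-ary Markovian protocols}:
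\begin{align*}
A_i=f_i(B_{i-1}),\qquad B_i=g_i(A_i),\qquad B_0=0,
\end{align*}
where $f_i$ and $g_i$ map $\{0,\ldots,q-1\}$ to itself.

A \textit{scheme} for a family of protocols uses the channels $N$ times in total, in a predetermined order. The parties have private randomness and unlimited computing power. The rate is $2n\log q/N$, with $q=2$ for binary protocols. The error probability is the largest probability, over the family, that some party does not output $\tau(\bff,\bg)$. The \textit{history} of a party at time $t$ is the string of the $t$ bits it has sent or received so far.

A scheme is \textit{perfectly private} if, for every $\bff$, the law of Alice's final history depends on $\bg$ only through $\tau(\bff,\bg)$, and likewise for Bob. This is privacy against semi-honest parties. Adding a party's private randomness to its history changes nothing, because given that party's functions and history, its randomness does not depend on the functions of the other.

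A \textit{cheating strategy} for Alice is any randomized rule for her channel inputs and her final output. A \textit{noiseless strategy} chooses $A_1,\ldots,A_n$ one at a time by any randomized rule, hears Bob's answer $B_i$ after each choice, and then gives an output. A scheme is \textit{$\eta$-secure} if for every cheating strategy there is a noiseless strategy such that, for every $\bg$ in the family, their outputs are within $\eta$ in total variation, and likewise for Bob. This is an information-theoretic form of the requirement in \cite{cpt}.

Let $\Cp(\eps)$ be the supremum of the rates achievable for general protocols by perfectly private schemes with vanishing error probability. Let $\Cs(\eps)$ be the corresponding supremum for $\eta$-secure schemes with $\eta\to0$. For $q$-ary Markovian protocols we write $\Cp(q,\eps)$ and $\Cs(q,\eps)$.

\begin{theorem}\label{thm:private}
There are perfectly private schemes for general binary protocols with $N=O_\eps(n)$ and error probability at most $e^{-n/16}$. In particular, $\Cp(\eps)>0$.
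\end{theorem}

\begin{theorem}\label{thm:gap}
For binary Markovian protocols, $\Cp(2,\eps)<1-h(\eps)$.
\end{theorem}

\begin{theorem}\label{thm:secure}
There is a constant $c(\eps)>0$ such that for all $q\geq2$,
\begin{align*}
\frac{c(\eps)}{q\log q}\leq \Cs(q,\eps)\leq\frac{256}{q}.
\end{align*}
For general binary protocols $\Cs(\eps)=0$. If the error probability and $\eta$ are both at most $1/n$, then these protocols require $N=\Omega_\eps(n\log n/\log\log n)$.
\end{theorem}

The last bound is within a factor $O(\log\log n)$ of repetition coding. That scheme is $0$-secure, since a noiseless strategy can sample the noise by itself.

\section{Building blocks for the private scheme}
Our scheme will make decoding errors at a constant frequency, so we cannot rely on their being rare. Instead we identify a class of protocols for which their effect can be removed exactly.

\subsection{Trembling Protocols}
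In a trembling protocol, each party keeps a \textit{record}, which initially holds its input and its private coins. The parties speak in alternation, and a turn consists of the following steps:
\begin{enumerate}
\item The speaker computes, from its record alone, an \textit{announcement} in a finite alphabet $\Sigma$ and $L$ \textit{raw bits}. The announcement is delivered without noise. The raw bits pass through the BSC, and the outputs are appended to the listener's record.
\item Let $r_t$ be the listener's record at this point, and let $e^t\in\Sigma^t$ be the announcements it has heard so far. The listener draws a \textit{reaction} $z_t$ from a finite set $\mathcal Z_t$, according to a law $P_t(\cdot\,|\,e^t,r_t)$, and appends it to its record.
\end{enumerate}
The final outputs are functions of the records. We require that for some $p>0$,
\begin{align}\label{eq:tremble}
P_t(z\,|\,e^t,r_t)\geq p\qquad\text{for all } t,\ z\in\mathcal Z_t,\ e^t,\ r_t.
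\end{align}
Note that announcements are not written into the listener's record. The listener can act on all of them, but only through its reactions, and every reaction has probability at least $p$. The \textit{view} of a party is its record together with the announcements it has heard.

\subsection{Exact Simulation}
We use Schulman's tree codes \cite{schulman}. For every finite $\Sigma$ there is a finite $\Gamma$ such that, for every depth, there is a map $\mathcal T$ from the strings over $\Sigma$ up to that depth into $\Gamma$ with the following property. If $e^t$ and $\tilde e^t$ first differ at position $t-j+1$, then $\mathcal T(e^s)\neq\mathcal T(\tilde e^s)$ for at least $j/2$ of the indices $t-j<s\leq t$.

The next lemma combines a tree code with the inversion of a noise matrix. Inversion is a familiar way of removing bias from estimates, as in probabilistic error cancellation \cite{tbg}, where its cost grows exponentially with the number of noisy steps. Here the slack in \eqref{eq:tremble} absorbs the negative entries of the inverse at each step, and no cost accumulates.

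\begin{lemma}\label{lem:exact}
Fix $\eps,\Sigma,L,p$. Every trembling protocol with $m$ turns can be implemented with $O(m)$ uses of the BSC's so that, for all inputs:
\begin{enumerate}
\item The pair of records has exactly the same law as in the trembling protocol.
\item Given the records, the law of each party's history is a fixed function of that party's view in the trembling protocol.
\end{enumerate}
\end{lemma}

\begin{proof}
Raw bits are sent as they are. In place of its $t$-th announcement, the speaker sends $\mathcal T(e^t)$ by a repetition code with error probability at most $\delta=(p/8)^8$. This takes a constant number of channel uses. Let $y_t$ be the resulting channel output, and let $W(y^t|e^t)$ be the product law of these outputs. The listener decodes each $y_s$ into a symbol of $\Gamma$. Let $\hat e(y^t)\in\Sigma^t$ be a string whose tree encoding is closest to the decoded symbols in Hamming distance.

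The listener will draw $z_t$ from a law $Q_t(\cdot\,|\,y^t,r_t)$. We construct these laws by induction, so that $Q_t\geq p/2$ and
\begin{align}\label{eq:exact}
\sum_{y^t}W(y^t|e^t)\prod_{s\leq t}Q_s(z_s|y^s,r_s)=\prod_{s\leq t}P_s(z_s|e^s,r_s)
\end{align}
for all $e^t$, $r_t$ and $z_t$. Recall that $r_t$ contains the earlier records and reactions.

Suppose that $Q_1,\ldots,Q_{t-1}$ are given, and fix $r_t$. For $e\in\Sigma^t$ define the probability distribution
\begin{align*}
\mu_e(y^t)\ \propto\ W(y^t|e)\prod_{s<t}Q_s(z_s|y^s,r_s).
\end{align*}
We first show that decoding is reliable under $\mu_e$. Let $\mathcal E_j$ be the event that at least $j/4$ of the last $j$ symbols are decoded incorrectly. If $\hat e$ first differs from $e$ at position $t-j+1$, then the distance property implies $\mathcal E_j$. Under $W(\cdot|e)$, this event has probability at most $2^j\delta^{j/4}$ and is independent of $y^{t-j}$. The factors $Q_s$ with $s\leq t-j$ depend only on $y^{t-j}$, and the product of the other factors lies in $[(p/2)^j,1]$. Therefore
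\begin{align*}
\mu_e(\hat e\neq e)\leq\sum_{j\geq1}\left(\frac2p\right)^j2^j\delta^{j/4}=\sum_{j\geq1}\left(\frac p{16}\right)^j\leq\frac p8.
\end{align*}

Now consider the stochastic matrix $M(e,e')=\mu_e(\hat e=e')$, indexed by $\Sigma^t$. In the norm given by the largest absolute row sum, $\|I-M\|\leq p/4$. By the Neumann series, $M$ is invertible and $\|M^{-1}-I\|\leq p/2$. The rows of $M^{-1}$ sum to one. Set
\begin{align*}
Q_t(z|y^t,r_t)=\sum_{e'\in\Sigma^t}M^{-1}\big(\hat e(y^t),e'\big)\,P_t(z|e',r_t).
\end{align*}
This expression sums to one over $z$, and it is within $p/2$ of $P_t(z|\hat e(y^t),r_t)$. By \eqref{eq:tremble} it is a probability law bounded below by $p/2$. Its average under $\mu_e$ is
\begin{align*}
\sum_{e'}(MM^{-1})(e,e')\,P_t(z|e',r_t)=P_t(z|e,r_t),
\end{align*}
which, together with the induction hypothesis, gives \eqref{eq:exact}.

Both parties use this construction. Fix their inputs. The final records $r^A,r^B$ determine the announcements $e^A,e^B$ that the parties make. The joint probability of the records and of the outputs $y^A,y^B$ that the parties receive is
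\begin{align*}
\kappa(r^A,r^B)\Big[W(y^A|e^B)\prod_sQ^A_s\Big]\Big[W(y^B|e^A)\prod_sQ^B_s\Big],
\end{align*}
where $\kappa$ accounts for the coins and the noise on the raw bits. Summing over $y^A,y^B$ and using \eqref{eq:exact} gives $\kappa\prod_sP^A_s\prod_sP^B_s$, which proves the first claim. Given the records, the law of $y^A$ is proportional to the first bracket, which involves only $r^A$ and $e^B$. Alice's history is a function of $(r^A,y^A)$. The same argument applies to Bob, and the second claim follows.
\end{proof}

\subsection{Erased Keys}\label{sec:keys}
We use the raw bits to create erasures, following Cr\'epeau and Kilian \cite{ck}. A \textit{key} is a uniform private bit $K$, sent as the raw pair $(K,1+K)$. It is \textit{erased} if the two received bits are equal. This has probability $\gamma=2\eps(1-\eps)$ for either value of $K$, and given an erasure the received pair is independent of $K$. Otherwise the first received bit is an estimate of $K$, which for either value of $K$ is wrong with probability $\eps'=\eps^2/(1-\gamma)<1/2$.

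Keys are sent two at a time. The receiver is \textit{lucky} if exactly one of the two is erased, which has probability $\lambda=2\gamma(1-\gamma)$. In that case the index $\rho\in\{0,1\}$ of the surviving key is uniform and independent of the keys.

\section{A Perfectly Private Scheme: a walk on the protocol tree}\label{sec:walk}
By Lemma~\ref{lem:exact}, Theorem~\ref{thm:private} will follow from a reliable trembling protocol with $O(n)$ turns and constant $\Sigma,L,p$, in which each view depends on the counterpart's functions only through $\tau$.

Extend the protocol by functions that always output zero, so that $\tau$ is an infinite path in the tree of binary strings. A string is \textit{consistent with $\bff$} if each of Alice's bits in it is the one that $\bff$ prescribes after the preceding bits, and similarly for $\bg$. A string is a prefix of $\tau$ if and only if it is consistent with both. The parties will search for $\tau$ by a walk with backtracking, as in \cite{frpu,schulman}, guided by noisy private tests of this conjunction.

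Alice and Bob stand at nodes $s_A$ and $s_B$, both initially the root. There are four \textit{moves}: stay, go to either child, or go to the parent (at the root, this means stay). A party that \textit{intends} a move draws a reaction equal to it with probability $0.97$, and equal to each other move with probability $0.01$. It then makes the move it drew. Moves are announced. A party's own node is thus a function of its record, and its reactions may depend on both nodes.

Set $\nu=\lambda^2(1-2\eps')^2/2$ and $k=\lceil40/\nu^2\rceil$. One \textit{step} of the walk contains $k$ \textit{trials} for each $x\in\{0,1\}$, all run in parallel with fresh randomness. In a trial for $x$, Alice sets $a=0$ if $s_Ax$ is consistent with $\bff$, and $a=1$ otherwise. Bob defines $b$ in the same way from $s_Bx$ and $\bg$. The step has six turns:
\begin{enumerate}
\item For each trial, Bob sends keys $K_0,K_1$. If Alice is lucky, she has an index $\rho_A$ and an estimate $\hat K$ of $K_{\rho_A}$.
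\item For each trial, Alice announces $d_A=a+\rho_A$ if she is lucky, and $d_A=\bot$ otherwise. She also sends keys $J_0,J_1$. If Bob is lucky, he has an index $\rho_B$ and an estimate $\hat J$ of $J_{\rho_B}$.
\item For each trial, Bob announces $d_B=b+\rho_B$ if he is lucky, and $d_B=\bot$ otherwise. Call the trial \textit{live} if $s_A=s_B$ and both parties are lucky. Alice's reaction consists of one bit $u$ per trial. In a live trial $u=\hat K+J_{d_B}+\zeta$, with an independent $\zeta\sim\mathrm{Bernoulli}(1/4)$. In any other trial $u$ is uniform.
\item Alice announces the bits $u$. The \textit{score} of a live trial is $(-1)^{u+K_{d_A}+\hat J}$, and any other trial scores zero. The child $x$ \textit{passes} if its trials have an average score above $\nu/2$. If $s_A\neq s_B$, Bob intends to stay. Otherwise he intends to go to the first child that passes, or to the parent if neither does.
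\item Bob announces his move. Alice intends to go one edge towards his new node, or to stay if she is already there.
\item Alice announces her move.
\end{enumerate}
After $8n$ steps, each party outputs the first $2n$ bits of its node.

Where no reaction is mentioned, $\mathcal Z_t$ has a single element. Unused raw bits are zero, and reactions to malformed announcements are uniform. Every announcement is a function of the speaker's record, and \eqref{eq:tremble} holds with $p=4^{-2k}$. So this is a trembling protocol whose parameters depend only on $\eps$.

\subsection{Reliability}
In a live trial the exponent of the score is
\begin{align*}
(\hat K+K_{d_A})+(\hat J+J_{d_B})+\zeta.
\end{align*}
If $a=1$ then $K_{d_A}$ is an erased key, and if $b=1$ then $J_{d_B}$ is an erased key. In either case the exponent is uniform. If $a=b=0$, its three terms are independent Bernoulli variables with parameters $\eps',\eps',1/4$. Hence, when $s_A=s_B$, the mean score of a trial is $\nu$ if $s_Bx$ is a prefix of $\tau$, and zero otherwise. By Hoeffding's inequality, each child is misclassified with probability at most $e^{-k\nu^2/8}<0.01$.

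Call a step \textit{faulty} if $s_A=s_B$ and a child is misclassified, or if some party does not make its intended move. Given the past, this has probability at most $0.08<1/8$. Let $\ell(s)$ be the length of the longest common prefix of $s$ and $\tau$, and define
\begin{align*}
\psi(s)=|s|-2\ell(s),\qquad \Phi=\psi(s_B)+\mathrm{dist}(s_A,s_B).
\end{align*}
The function $\psi$ changes by one along each edge, so a step increases $\Phi$ by at most three. A step that is not faulty decreases $\Phi$ by one. Indeed, if $s_A\neq s_B$, then Bob stays and Alice comes closer. If $s_A=s_B$, then both advance along $\tau$ or both retreat towards it.

The number of faulty steps is stochastically dominated by a $\mathrm{Binomial}(8n,1/8)$ variable, so it exceeds $3n/2$ with probability at most $e^{-n/16}$. Outside this event the walk ends with $\Phi\leq-8n+4\cdot3n/2=-2n$. Both $\psi(s_A)$ and $\psi(s_B)$ are at most $\Phi$, and $\ell(s)\geq-\psi(s)$. Both outputs are therefore correct.

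\subsection{Privacy}
The view of either party determines both nodes. For given $\bff$ and $\bg$, a step depends on the past only through these nodes. The moves are drawn from the nodes and the scores by a fixed rule, and the trials are independent given the nodes. It therefore suffices to consider a single trial with given $s_A,s_B$. We show that the joint law of a party's observations and of the score depends on the counterpart's functions only through $\tau$.

Bob observes $K_0,K_1$, his reception of $J_0,J_1$, and the announcements $d_A,u$. These determine the score, and their law depends on $\bff$ only through $a$. There are two cases:
\begin{enumerate}
\item $s_A=s_B$ and $b=0$. Then $a=0$ exactly when $s_Bx$ is a prefix of $\tau$, so $\tau$ determines $a$.
\item $s_A\neq s_B$ or $b=1$. For either value of $a$, the announcement $d_A$ is $\bot$ with probability $1-\lambda$ and is otherwise uniform, independently of Bob's keys and reception. Given all these, $u$ is uniform. This holds by definition if the trial is not live, and otherwise because $u$ is masked by the erased key $J_{d_B}$. So the law does not depend on $a$.
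\end{enumerate}

Alice observes $J_0,J_1$, her reception of $K_0,K_1$, the announcement $d_B$, and her reaction $u$. Their joint law with the score depends on $\bg$ only through $b$. Again there are two cases:
\begin{enumerate}
\item $s_A=s_B$ and $a=0$. Then $\tau$ determines $b$.
\item $s_A\neq s_B$ or $a=1$. The announcement $d_B$ is independent of Alice's keys and reception, and its law does not depend on $b$. The bit $u$ is drawn from these quantities. The score is zero if the trial is not live. Otherwise it is a uniform sign, because it is masked by the erased key $K_{d_A}$. So the law does not depend on $b$.
\end{enumerate}
This completes the proof of Theorem~\ref{thm:private}.

\section{First Converse: perfect privacy precludes the Shannon capacity}\label{sec:gap}
Both converses use the following standard factorization. For a history $v$ of Alice,
\begin{align}\label{eq:factor}
\Pr(v\,|\,\bff,\bg)=\mathcal A_{\bff}(v)\,\mathcal B_{\bg}(v).
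\end{align}
Here $\mathcal A_{\bff}(v)$ is the probability that Alice produces the sent bits of $v$ when she is fed its received bits. The factor $\mathcal B_{\bg}(v)>0$ is the probability that Bob and the channels return the received bits when they are fed the sent ones. We say that $\bff$ is \textit{compatible} with $v$ if $\mathcal A_{\bff}(v)>0$. If $\bff$ and $\bg$ are independent, they remain independent given $v$. The same is true when Bob's output is appended to $\bg$.

Over a noiseless link, privacy constrains the order in which information can be revealed \cite{kushilevitz}. We show that at the Shannon capacity it also forces a delay between consecutive bits of the transcript.

Write $C=1-h(\eps)$, and suppose that Theorem~\ref{thm:gap} is false. Then there is a sequence of perfectly private schemes for binary Markovian protocols, with vanishing error probability and $N=(2n/C)(1+o(1))$. Number the positions of the transcript $1,\ldots,2n$, so that Alice owns the odd ones. Run the schemes on \textit{additive} functions, $\tau_j=\tau_{j-1}+\xi_j$, with independent uniform offsets $\xi_j$. Let $\ba$ and $\bb$ be Alice's and Bob's offset vectors, and let $\one_j$ be the unit vector at position $j$.

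Let $c_j\geq1$ be the first time at which all offset vectors compatible with the history of the owner of $j$ agree on the positions up to $j$. If there is no such time, put $c_j=N$.

Suppose that Bob transmits the bit $X_t$ at time $t$. For any Markovian $\bg$, let $\pi_{\bg}(x|v)$ be the probability that $X_t=x$, given that Alice's history at time $t-1$ is $v$. This does not depend on $\bff$. We use the same notation with the roles exchanged, and the next lemma then holds for Alice's positions $j\geq3$.

\begin{lemma}\label{lem:ratio}
Let $v$ be Alice's history at time $t-1$ in a run with additive functions. Let $j$ be a position of Bob, and put $d=\max(t-c_{j-1},0)$. Then for every offset vector $\bb$ and every $x$,
\begin{align*}
\pi_{\bb+\one_j}(x|v)\leq\eps^{-8d}\,\pi_{\bb}(x|v).
\end{align*}
\end{lemma}

\begin{proof}
Let $\ba$ be compatible with $v$. The prefix of $v$ of length $t-1-d<c_{j-1}$ is compatible with some $\ba'$ that differs from $\ba$ before position $j$. Continue Alice's program from this prefix with $\ba'$, feeding it the received bits of $v$. This gives a history $v'$ that is compatible with $\ba'$ and differs from $v$ only in at most $d$ sent bits. We note two facts:
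\begin{enumerate}
\item Changing one channel input changes the probability of any output by a factor of at most $1/\eps$. So for every $\bg$, the laws $\pi_{\bg}(\cdot|v)$ and $\pi_{\bg}(\cdot|v')$ agree up to a factor $\eps^{-2d}$. We denote this relation by $\approx$.
\item If $\tau(\ba,\bg)=\tau(\ba,\bg')$, then by privacy Alice's next received bit has the same law given $v$ under $\bg$ and $\bg'$. The BSC matrix is invertible, so $\pi_{\bg}(\cdot|v)=\pi_{\bg'}(\cdot|v)$. The same holds for $\ba'$ and $v'$.
\end{enumerate}
Let $S$ be a set of Bob's positions. Form $\bg$ from $\bb$ by making the functions in $S$ stuck at their values in $\tau(\ba,\bb)$. Then $\tau(\ba,\bg)=\tau(\ba,\bb)$, and $\tau(\ba',\bg)=\tau(\ba',\bb')$ for a unique offset vector $\bb'$. Hence
\begin{align}\label{eq:chain}
\pi_{\bb}(\cdot|v)=\pi_{\bg}(\cdot|v)\approx\pi_{\bg}(\cdot|v')=\pi_{\bb'}(\cdot|v')\approx\pi_{\bb'}(\cdot|v).
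\end{align}
Let $\Delta_i$ be the parity of $\ba+\ba'$ over the positions before $i$. For $S=\{i\}$ we have $\bb'=\bb+\Delta_i\one_i$. For $S=\{i,j\}$ with $i<j$ we have $\bb'=\bb+\Delta_i\one_i+(\Delta_i+\Delta_j)\one_j$.

If $\Delta_j=1$, apply \eqref{eq:chain} with $S=\{j\}$. Otherwise let $i$ be the position just after the first difference between $\ba$ and $\ba'$, so that $\Delta_i=1$ and $i<j$. Apply \eqref{eq:chain} with $S=\{i,j\}$, and then apply it to the resulting vector with $S=\{i\}$. In both cases we reach $\bb+\one_j$ after at most four uses of $\approx$.
\end{proof}

We now derive a contradiction in three steps. Fix an integer $w>1/C$.

\textit{Step 1: the transmissions are almost deterministic.} Let $m_t=\min_x\pi(x|v)$, evaluated at the sender's true offsets and the receiver's history at time $t-1$. By Fano's inequality and \eqref{eq:factor}, each party's final history leaves entropy $o(n)$ in the offsets of the other. A party's own transmissions give it no information about those offsets. The chain rule and the concavity of $h$ therefore give
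\begin{align*}
2n-o(n)\leq\sum_{t=1}^N\Big(1-\E\,h\big(\eps+(1-2\eps)m_t\big)\Big)\leq C\sum_{t=1}^N(1-2\,\E m_t).
\end{align*}
It follows that $\sum_t\E m_t=o(n)$.

\textit{Step 2: they can be predicted from old offsets.} Call position $j$ \textit{old} at time $t$ if $j=1$ or $t>c_{j-1}+w$. Replace by zero all the sender's offsets that are not old, and let $\hat X_t$ be a most likely value under the resulting law $\pi(\cdot|v)$. Let $k_t$ be the number of the sender's positions $j\geq2$ with $c_{j-1}<t\leq c_{j-1}+w$. The set of the sender's old positions and the number $k_t$ are functions of $v$, and $\sum_tk_t\leq2nw$.

By Lemma~\ref{lem:ratio}, the replacement changes $\pi$ by a factor of at most $\eps^{-8wk_t}$. If $2\eps^{-8wk_t}m_t<1$, then $\hat X_t$ is also the most likely value under the true law, and it is wrong with conditional probability $m_t$. So in all cases the conditional probability that $X_t\neq\hat X_t$ is at most $2\eps^{-8wk_t}m_t$. For any fixed $k$, we treat separately the times with $k_t>k$ and obtain
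\begin{align*}
\E\,\#\{t:X_t\neq\hat X_t\}\leq\frac{2nw}{k}+2\eps^{-8wk}\sum_t\E m_t.
\end{align*}
Since $k$ is arbitrary, the left side is $o(n)$. Hence the sequence $D=(X_t+\hat X_t)_{t\leq N}$ has entropy $o(n)$.

\textit{Step 3: counting the delays.} Given the channel noise and $D$, we can rebuild both histories one channel use at a time, provided that we learn each $\xi_j$ when it becomes old. If $j\geq2$ and $c_j\leq c_{j-1}+w$, then at that moment $\xi_j$ is already determined by the history of its owner. Otherwise we read it from an auxiliary list. For given noise and $D$, the possible lists form a prefix-free set. The two histories carry $2n-o(n)$ bits of information about the offsets, and the offsets are independent of the noise. Therefore
\begin{align*}
2n-o(n)\leq H(\text{histories}\,|\,\text{noise})\leq H(D)+1+\E\,\#\{j\geq2:c_j>c_{j-1}+w\}.
\end{align*}
So in expectation, all but $o(n)$ of the even positions satisfy $c_j-c_{j-2}>2w$. Since $c_2\leq c_4\leq\cdots\leq c_{2n}\leq N$, we get $N\geq2wn-o(n)$. This contradicts $w>1/C$, and Theorem~\ref{thm:gap} is proved.

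\section{Second Converse: memory determines the rate against cheating parties}\label{sec:secure}
The idea is as follows. Alice can take back her recent transmissions by behaving as though the channel had corrupted them. So the scheme cannot let her learn Bob's answer until her earlier choices have been fixed for a long time. To avoid waiting in every round, she must commit to her next symbol before she knows which entry of $f_i$ is needed. She must then commit to much of $f_i$, a cost of the kind found in single-server private information retrieval \cite{pir}. The use of channel errors to expose a second branch of a protocol goes back to \cite{cpt,gsw}.

Fix $q\geq256$ and an integer $w\geq1$. Consider an $\eta$-secure scheme for $q$-ary Markovian protocols with error probability at most $\eta$. Let all $f_i$ and $g_i$ be independent uniform permutations. For a history $v$ of Alice that has positive probability in the honest run, let $\alpha_v$ and $\beta_v$ be the posterior laws of $\bff$ and $\bg$.

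\subsection{A Short Burst of Cheating}
We first show that knowing one conversation with Bob says little about any other.

\begin{lemma}\label{lem:mix}
Fix permutations $\bff$ and symbols $a_1,b_1,\ldots,a_n,b_n$. Let the $g_j$ be independent uniform permutations subject to $g_j(a_j)=b_j$. Then for all $i$ and $b$, the transcript $\tau(\bff,\bg)$ satisfies
\begin{align*}
\Pr\big(B_i=b,\ \bA^i\neq(a_1,\ldots,a_i)\big)\leq\frac1{q-1}.
\end{align*}
\end{lemma}

\begin{proof}
We use induction on $i$. For $i=0$ the event is empty. If $b\neq b_i$, the event requires $A_i\neq a_i$, and then $B_i$ is uniform over $q-1$ values. If $b=b_i$, it requires $A_i=a_i$. In that case $B_{i-1}=f_i^{-1}(a_i)$ and $\bA^{i-1}\neq(a_1,\ldots,a_{i-1})$, so the induction hypothesis applies.
\end{proof}

Let $v'$ be a history of positive probability, and let $v$ be a prefix of it with $|v'|\leq|v|+w$. Draw $\bff\sim\alpha_{v'}$, $\bff'\sim\alpha_v$ and $\bg\sim\beta_{v'}$ independently. Call the pair $(v,v')$ \textit{exposed} if for some $i$ and $b$,
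\begin{align}\label{eq:exposed}
\Pr\big(B_i(\bff,\bg)=b,\ \bA^i(\bff,\bg)\neq\bA^i(\bff',\bg)\big)>\frac2{q-1}.
\end{align}
Let $\mathcal F$ be the event that, in the honest run, Alice's history at some time is the first member of an exposed pair.

\begin{lemma}\label{lem:attack}
$\Pr(\mathcal F)\leq3q\,\eps^{-2w}\eta$.
\end{lemma}

\begin{proof}
Consider the following cheating strategy:
\begin{enumerate}
\item Alice draws uniform permutations $\bff'$. She runs her honest program on them until her history $v$ is the first member of an exposed pair. She selects $v',i,b$ as in \eqref{eq:exposed}, by a fixed rule.
\item Until time $|v'|$ she transmits the sent bits of $v'$ in place of the bits produced by the program. The program is not told of this. Afterwards she follows the program again, and it outputs a transcript $(\hat A_j,\hat B_j)_{j\leq n}$.
\item Let $\mathcal G$ be the event that the second step was reached and her received bits up to time $|v'|$ agreed with $v'$. On $\mathcal G$ she outputs $i$, $b$, the program's transcript, and a fresh sample $\bff\sim\alpha_{v'}$. Otherwise she outputs $\bot$.
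\end{enumerate}
Every received bit takes either value with conditional probability at least $\eps$, so $\Pr(\mathcal G)\geq\eps^w\Pr(\mathcal F)$. Given $\mathcal G$ and $v$, the law of $(\bff',\bg)$ is proportional to $\mathcal A_{\bff'}(v)\mathcal B_{\bg}(v')$. Thus $(\bff,\bff',\bg)$ is distributed as in \eqref{eq:exposed}. At most $w$ channel inputs are replaced, so every joint run of the two programs is at most $\eps^{-w}$ times as likely as it is without cheating. The program's transcript therefore differs from $\tau(\bff',\bg)$ with probability at most $\eps^{-w}\eta$.

Say that an output \textit{wins} against $\bg$ if it has the form in the third step, is not $\bot$, and satisfies
\begin{align*}
g_j(\hat A_j)=\hat B_j\ \text{ for all } j,\qquad B_i(\bff,\bg)=b,\qquad \bA^i(\bff,\bg)\neq\hat{\bA}^i.
\end{align*}
By \eqref{eq:exposed}, the cheating strategy wins with probability at least $2\Pr(\mathcal G)/(q-1)-\eps^{-w}\eta$.

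Now take the noiseless strategy guaranteed by $\eta$-security, and condition on its coins and its conversation $(a_j,b_j)_{j\leq n}$. Its output is then fixed, and $\bg$ is distributed as in Lemma~\ref{lem:mix}. If $\hat A_j\neq a_j$ for some $j$, the first winning condition has probability at most $1/(q-1)$. Otherwise Lemma~\ref{lem:mix} gives the same bound for the other two together. This strategy outputs something other than $\bot$ with probability at most $\Pr(\mathcal G)+\eta$. Comparing the two winning probabilities gives
\begin{align*}
\frac{2\Pr(\mathcal G)}{q-1}-\eps^{-w}\eta\leq\frac{\Pr(\mathcal G)+\eta}{q-1}+\eta.
\end{align*}
Hence $\Pr(\mathcal G)\leq3q\eps^{-w}\eta$, and the lemma follows.
\end{proof}

\subsection{Counting Commitments}
\begin{lemma}\label{lem:count}
If $24q\eta\leq\eps^{2w}$, then
\begin{align}\label{eq:count}
\frac n2\leq1+\frac Nw+\frac{16N}{(q-1)\log q}.
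\end{align}
\end{lemma}

\begin{proof}
Say that the entry $(i,b)$ is \textit{pinned} at $v$ if some value of $f_i(b)$ has probability at least $1/2$ under $\alpha_v$. In the honest run, let $T_{i,b}\geq1$ be the first time at which it is pinned, or $\infty$ if it never is. Let $\Lambda$ be the number of entries with $T_{i,b}<\infty$.

We first bound $\E\Lambda$. When an entry is first pinned, guess its most likely value. The number $Z$ of correct guesses satisfies $\E Z\geq\E\Lambda/2$. The list of guesses is determined by Alice's final history, so there are at most $2^N$ lists. Fix a list, and let $Z_i$ be the number of its guesses that a uniform permutation $f_i$ satisfies. Then $\E\binom{Z_i}{k}\leq\binom qk\frac{(q-k)!}{q!}=1/k!$, so $\E\,\theta^{Z_i}\leq e^{\theta}$ for $\theta\geq1$. Summing over the lists and using Jensen's inequality gives $\theta^{\E Z}\leq2^Ne^{n\theta}$. With $\theta=\sqrt q$ we obtain
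\begin{align}\label{eq:pinned}
\E\Lambda\leq\frac{4N+6n\sqrt q}{\log q}.
\end{align}

Put $T_i=T_{i,B_{i-1}}$. We divide the $n$ rounds into three classes.
\begin{enumerate}
\item \textit{Rounds with $T_i=\infty$.} Given Alice's final history, $\bff$ is independent of Bob's output. So if the entry used in round $i$ of his output is not pinned at time $N$, he errs with conditional probability at least $1/2$. That entry is therefore unpinned with probability at most $2\eta$, and it differs from the true entry with probability at most $\eta$. This class has expected size at most $3\eta n$.

\item \textit{Rounds with $T_i<\infty$ and $T_j\leq\max(T_i-w,0)$ for all $j<i$.} Their times $T_i$ are at least $w$ apart, so there are at most $1+N/w$ of them.

\item \textit{The remaining rounds.} Fix an entry $(i,b)$ and a history $v'$ at which it is first pinned. Let $v$ be the prefix of length $\max(|v'|-w,0)$, and suppose that $(v,v')$ is not exposed. Given $v'$, the true inputs have law $\alpha_{v'}\times\beta_{v'}$. If $B_{i-1}=b$ and round $i$ is in this class, then some entry $(j,B_{j-1})$ with $j<i$ is not pinned at $v$. For any inputs with such an entry, an independent $\bff'\sim\alpha_v$ disagrees with $\bff$ on it with probability at least $1/2$, and then $\bA^{i-1}(\bff',\bg)\neq\bA^{i-1}(\bff,\bg)$. Since \eqref{eq:exposed} fails, the conditional probability that $B_{i-1}=b$ and round $i$ is in this class is at most $4/(q-1)$. We sum over $i,b,v'$. Exposed pairs occur only on $\mathcal F$, so this class has expected size at most $n\Pr(\mathcal F)+4\,\E\Lambda/(q-1)$.
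\end{enumerate}
By Lemma~\ref{lem:attack} and the hypothesis, $3\eta+\Pr(\mathcal F)\leq1/4$. For $q\geq256$ we also have $24\sqrt q/((q-1)\log q)\leq1/4$. Adding the three classes and using \eqref{eq:pinned} gives \eqref{eq:count}.
\end{proof}

The converse statements of Theorem~\ref{thm:secure} now follow. If $\eta\to0$, then \eqref{eq:count} eventually holds for every fixed $w$. Letting $n$ and then $w$ grow gives $\Cs(q,\eps)\leq64/(q-1)\leq256/q$ for $q\geq256$. For smaller $q$ the bound follows from $\Cs(q,\eps)\leq1$.

Next, let $q=2^k$. A round of a $q$-ary Markovian protocol can be written as $2k$ binary rounds. Alice spells out her symbol while Bob sends zeros, then they exchange roles, and the functions ignore the filler positions. A noiseless strategy against the binary protocol gives one against the $q$-ary protocol. So a scheme for general binary protocols with $n$ rounds gives a scheme for $q$-ary Markovian protocols with $\lfloor n/2k\rfloor$ rounds, with the same $N$ and $\eta$. Hence $\Cs(\eps)\leq2\,\Cs(2^k,\eps)$ for all $k$, and $\Cs(\eps)=0$.

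For $\eta=1/n$, take $w=\lfloor\log n/(4\log(1/\eps))\rfloor$ and let $q=2^k\in[w,2w)$. For large $n$ we have $q\geq256$ and $24q\eta\leq n^{-1/2}\leq\eps^{2w}$. Then \eqref{eq:count} gives $\frac12\lfloor n/2k\rfloor\leq1+4N/w$, that is, $N=\Omega_\eps(n\log n/\log\log n)$.

\subsection{A Nearly Matching Scheme}
It remains to prove the lower bound on $\Cs(q,\eps)$. It combines the idea in \cite{bsk} of computing later transmissions in advance with two known results. Both provide composable statistical security against a cheating party.
\begin{enumerate}
\item For fixed $\eps$, $m$ instances of bit oblivious transfer can be realized with $O(m)$ uses of the BSC's and an error that vanishes with $m$ \cite{ikopsw}.
\item Given oblivious transfer, a Boolean circuit of size $s$ and depth $d$ can be evaluated in $O(d)$ rounds, with an error negligible in a parameter $k$. The number of bits and transfers used is $O(s)+\mathrm{poly}(k,d,\log s)$ \cite{ips}.
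\end{enumerate}

Two maps $F,G$ on $q$ symbols can be composed by a circuit of size $O(q\log^2q)$, as follows. Sort the $2q$ triples $(b,0,G(b))$ and $(F(a),1,a)$. Copy each $G(b)$ forward to the triples that share its first coordinate, and sort again to restore the order of the $a$'s. Each sort takes $O(q\log q)$ comparators \cite{aks}, of $O(\log q)$ gates each.

Now place $f_1,g_1,\ldots,f_n,g_n$ at the leaves of a balanced binary tree. Going up the tree, compute the composition below each node. Going down from $B_0$, compute the symbol that enters each node by one table lookup. This produces the transcript with size $O(nq\log^2q)$ and depth $O_q(\log n)$. Invalid encodings of input symbols are read as zero.

Evaluate this circuit by the second result, with $k$ a sufficiently small power of $n$. Generate the transfers in advance by the first result, after which each one costs $O(1)$ ordinary bits \cite{beaver}. Pad each of the $O_q(\log n)$ messages to at least $\sqrt n$ bits, and send it by a block code of fixed positive rate and exponentially small error probability. The total error probability vanishes.

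The block codes do not help a cheater. It could sample by itself both the message that its counterpart decodes and the noise on the messages it receives. Its output can therefore be simulated by choosing Markovian functions and learning the resulting transcript, which a noiseless strategy can do. For large $n$ we have $N=O_\eps(nq\log^2q)$, so the rate is at least $c(\eps)/(q\log q)$. This completes the proof of Theorem~\ref{thm:secure}.

\section{Extension to other channels}
Theorem~\ref{thm:private} remains true if the BSC is replaced by any known memoryless channel with finite alphabets and positive capacity. Choose two inputs $x_0,x_1$ with different output laws $W_0,W_1$. There are two cases:
\begin{enumerate}
\item If $W_0$ and $W_1$ have disjoint supports, run the protocol uncoded on these two inputs. There are no errors, and the laws of the histories depend only on the transcript.
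\item Otherwise send a key $K$ as $(x_K,x_{1+K})$, as in \cite{cmw}, and call it erased when the two outputs are equal. The output $(y,y)$ has probability $W_0(y)W_1(y)$ for both values of $K$, so the erasure probability $\gamma$ lies in $(0,1)$ and an erasure reveals nothing. For unequal outputs use a maximum likelihood estimate, breaking ties so that swapping the outputs flips the estimate. Its error probability $\eps'$ is the same for both values of $K$. It is below $1/2$ because $W_0\times W_1\neq W_1\times W_0$. These are the only properties of keys used in Section~\ref{sec:walk}. The proof of Lemma~\ref{lem:exact} needs only a memoryless channel and a code of constant length with error probability at most $\delta$, so it applies as well.
\end{enumerate}

Several questions remain open. The private scheme is not computationally efficient, and it relies on exact knowledge of the channel. Its rate tends to zero as $\eps\to0$, because erasures become rare, and we do not know whether $\Cp(\eps)$ does the same. Our proof of Theorem~\ref{thm:gap} uses perfect privacy and does not cover vanishing leakage. Finally, a factor of $\log q$ separates the two bounds in Theorem~\ref{thm:secure}.

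\end{document}
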